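# Age-Optimal Transmission of Rateless Codes When Erasures Can Be Foreseen

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a source that sends rateless-coded updates of $k$ symbols through an i.i.d. erasure channel with success probability $p$, and that may abandon an unfinished update at any time. We ask how much the Age of Information (AoI) falls if the source knows exactly which of the next $L$ slots will be erased. For fixed $p$ and $k\to\infty$, we show that knowledge of the entire future saves $3(1-p)/p+o(1)$ slots of average AoI over the persistent policy. In the same limit, the saving is a staircase in $L$. It is flat between consecutive multiples of the mean transmission time $k/p$, and it jumps at every positive multiple. In particular, a forecast covering a fixed fraction less than one of a transmission time is asymptotically worthless. The $m$th step lies $\Theta(m^{-2/3})$ below the offline saving. For every finite $k\ge2$, we also determine the offline minimum of the average peak AoI to within one slot.

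**Index Terms:** Age of information, rateless codes, lookahead, last-passage percolation.

## I. Introduction

A remote monitor is useful only while its information is recent. The Age of Information (AoI), which is the time elapsed since the newest decoded update was generated, is a standard measure of this [1]. When an update occupies many channel symbols, it ages during its own transmission, and a few badly placed erasures can make it better to start again.

Coded updating over erasure channels has been analyzed in [2], [3]. In particular, [2] computes the average AoI of the *persistent* policy, which sends rateless-coded updates back to back and abandons none. Feng and Yang [4] allow preemption based on symbol-level feedback and identify threshold properties of the optimal online policy. Javani, Zorgui and Wang [5] consider policies that tolerate a prescribed number of erasures per symbol. They optimize them when erasures are rare and give bounds otherwise. Later work treats preemption under general service times [6], [7] and rateless updating over several channels [8].

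The sources in these works do not know future erasures. Such knowledge is plausible when erasures come from scheduled interference or from slots granted to other traffic. It also gives the natural benchmark for the online problem of [4].

In this paper, we ask what that knowledge is worth. A forecast cannot create successful slots. It can only help the source place the boundaries between updates so that long runs of erasures fall between updates. Moving one boundary moves all later ones, which turns the problem into directed last-passage percolation. Assuming a perfect forecast and the continue-or-restart model of [4], we obtain the following results.

- For fixed $p$ and $k\to\infty$, the offline saving over the persistent policy tends to $3(1-p)/p$ (Theorem 3).
- In the same limit, a forecast of between $m$ and $m+1$ mean transmission times saves a constant $\gamma_m$, apart from transition zones of width $o(k)$ (Theorem 3). The constants increase strictly (Theorem 2) and approach the offline saving at rate $\Theta(m^{-2/3})$ (Theorem 1).
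- For every $k\ge2$ and $p$, a binomial inequality locates the offline minimum peak AoI between two consecutive integers (Theorem 4).

Lookahead has been studied for admission control in [9]. The closest precedent for our auxiliary lattice problem is the work of Ma and Karaman [10], who use last-passage percolation to analyze a planner with limited sensing range. Our converse for that problem applies to every rule with a given range. The limit shape and cube-root fluctuations of geometric last-passage percolation are known [11]. Lemmas 1–3 below are versions of known facts, proved here in the form we need. They use the output theorem for geometric queues [12], the stationary comparison method of [13], and exponential moments in the spirit of [14]. To our knowledge, the connection with AoI and the four theorems are new.

## II. System Model and Problem Formulation

Each slot $t=0,1,\dots$ succeeds independently with probability $p\in(0,1)$. Put $q=1-p$. At the beginning of a slot, the source either generates a new update and discards any unfinished one, or continues the unfinished one, idling if there is none. An update is delivered once $k\ge2$ of its symbols have been received. Let $\delta_t$ be the AoI at the beginning of slot $t$.

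Let $\Pi_L$ be the set of policies whose decision in slot $t$ depends on the outcomes of the slots before $t+L$ and on independent randomness. Then $\Pi_0$ is the online class of [4], and $\Pi_\infty$ is the offline class. We seek
$$\Delta_k(L)=\inf_{\Pi_L}\ \limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}\delta_t .$$
With $\mu=k/p$ and $v=q/(2p)$, the persistent policy has average AoI
$$\Delta_k^{\rm P}=\tfrac32\mu+v-\tfrac12 .$$
This is the value in [2], [5], less $1/2$ because we sample the age at the beginning of each slot.

Throughout, $p$ is fixed. We write $\mathrm{Geo}(a)$ for the law $(1-a)a^r$ on $r=0,1,\dots$. Positive constants $C,\kappa$ may change from line to line. They depend only on $p$, except in Section III-B, where they may also depend on $m$.

### A. Lattice Formulation

Let $t_n$ be the slot of the $n$th success, with $t_0=-1$. The erasure runs $\omega_n=t_{n+1}-t_n-1$ are i.i.d. $\mathrm{Geo}(q)$.

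Suppose an update is completed by success number $b$. The $i$th subsequent delivered update uses the successes numbered
$$b+(i-1)k+j_i+1,\ \dots,\ b+ik+j_i ,$$
where $0=j_0\le j_1\le\cdots$ count the wasted successes. Arrange the runs in columns by setting
$$\omega(i,j)=\omega_{b+(i-1)k+j}.\tag{1}$$
We call $(j_i)$ a *path*, and define its reward in column $i$ as
$$r_i=\sum_{j=j_{i-1}}^{j_i}\omega(i,j)-c\,u_i,\qquad u_i=j_i-j_{i-1},\qquad c=\frac3{2p}-1 .\tag{2}$$
Lemma 5 will explain the price $c$. Note that $c-q/p=1/(2p)$.

The entries of (1) at heights $0\le j<k$ are independent. This suggests the following *lattice problem*, in which all $\omega(i,j)$, $i\ge1$, $j\in\mathbb Z$, are i.i.d. $\mathrm{Geo}(q)$. An *$m$-rule* produces a path from $j_0=0$, choosing $j_i$ as a function of columns $1,\dots,i+m$ and an independent seed. Let $V_m(N)$ be the supremum of $\mathbb E\sum_{i\le N}r_i$ over $m$-rules.

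Columns after the $N$th can be simulated by the seed, so rules can be concatenated. Hence $V_m$ is superadditive, and
$$\gamma_m:=\lim_{N\to\infty}\frac{V_m(N)}N=\sup_N\frac{V_m(N)}N .\tag{3}$$
Clearly $\gamma_m$ is nonnegative and nondecreasing in $m$.

## III. Structure of the Optimal AoI

We first analyze the lattice problem. We then show that it governs the average AoI, and finally turn to the peak AoI.

### A. The Lattice Problem

Let $G_n(x,y)$ be the largest sum of entries visited by a path with $j_0=x$ and $j_n=y$. For $s>q/p$, define
$$P_n(x;s)=\max_{y\ge x}\,[G_n(x,y)-s(y-x)],$$
$$\varphi(s)=\frac{q(1+s)}{ps-q},\qquad \xi(s)=-\varphi'(s)=\frac q{(ps-q)^2}.$$
If $\mathrm{Geo}(a)$ has mean $s$, then $\mathrm{Geo}(q/a)$ has mean $\varphi(s)$. Put
$$g=\varphi(c)=3q/p,\qquad I=\Big[c-\frac1{4p},\,c+\frac1{4p}\Big].$$
The maxima below are attained almost surely, by the law of large numbers in each column.

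We use Kingman's bound [15], applied in both directions. If $S$ is a two-sided random walk with $S(0)=0$ and centered i.i.d. increments of variance $\sigma^2$, then for $\eta>0$,
$$\mathbb E\max_x\,[S(x)-\eta|x|]\le\sigma^2/\eta .\tag{4}$$

**Lemma 1.** *Let $q<a<1$. Let $B$ be a two-sided walk, independent of the array, with $B(0)=0$ and i.i.d. $\mathrm{Geo}(a)$ increments. Set*
$$h(x)=\max_{y\ge x}\,[G_n(x,y)-B(y)].$$
*Then $h(0)$ is a sum of $n$ independent $\mathrm{Geo}(q/a)$ variables. The differences $h(x-1)-h(x)$ are i.i.d. $\mathrm{Geo}(a)$, and those with $x\ge1$ are independent of $h(0)$.*

**Proof:** First let $n=1$. Write $J_x=h(x)+B(x)$, $b_x=B(x)-B(x-1)$ and $b'_x=h(x-1)-h(x)$. Then
$$J_{x-1}=\omega(1,x-1)+(J_x-b_x)^+,\qquad b'_x=\omega(1,x-1)+(b_x-J_x)^+,$$
and $J_x$, $b_x$, $\omega(1,x-1)$ are independent.

The minimum of independent $\mathrm{Geo}(q/a)$ and $\mathrm{Geo}(a)$ variables is $\mathrm{Geo}(q)$, and it is independent of their difference. The displayed map therefore preserves the law $\mathrm{Geo}(q/a)\otimes\mathrm{Geo}(a)$. Since $J$, read downward, is a stationary irreducible Markov chain, $J_x\sim\mathrm{Geo}(q/a)$. Iterating downward from any $z>x$ shows that $J_x,b'_{x+1},\dots,b'_z$ are independent with the stated laws.

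For general $n$, apply this to columns $n,n-1,\dots,1$ in turn, feeding each stage the increments produced by the preceding one. At sites $x\ge0$, a stage uses only increments with index at least $1$. This gives the claimed independence. ∎

If the increments have mean $s$, Lemma 1 and Jensen's inequality give
$$\mathbb EP_n(0;s)\le\mathbb Eh(0)=n\varphi(s).\tag{5}$$
In particular, $\gamma_m\le g$.

**Lemma 2.** *There is $n_0$ such that, for $n\ge n_0$, $s\in I$ and $\varepsilon=n^{-1/3}$, the variable*
$$M=\max_{0\le x\le n^{2/3},\ y\ge x}\big[G_n(x,y)-s(y-x)-n\varphi(s)+\varepsilon|y-x-n\xi(s)|\big]$$
*satisfies $\mathbb Ee^{\varepsilon M}\le C$. Consequently $\mathbb EM\le Cn^{1/3}$.*

**Proof:** For $s'=s\pm\varepsilon$, let $M'$ be the maximum of $G_n(x,y)-s'(y-x)$ over the same pairs $(x,y)$. By Taylor's formula, $M$ is at most the larger of the two values of $M'-n\varphi(s')$, plus $Cn\varepsilon^2$. Since $n\varepsilon^3=1$, it suffices to prove $\mathbb Ee^{\varepsilon M'}\le Ce^{\varepsilon n\varphi(s')}$.

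Let $s_a(\theta)$ be the mean of $\mathrm{Geo}(ae^{-\theta})$. For large $n$, continuity lets us choose $a$ so that $s_a$ has average $s'$ over $[0,\varepsilon]$. On that interval $s_a(\theta)=s'+O(\varepsilon)$, uniformly in $s\in I$. Apply Lemma 1 with this $a$. Differentiating the logarithmic moment generating functions gives
$$\mathbb Ee^{-\varepsilon b_1}=e^{-\varepsilon s'},\qquad \log\mathbb Ee^{\varepsilon h(0)}=n\int_0^\varepsilon\varphi(s_a(\theta))\,d\theta\le n\varepsilon\varphi(s')+C .$$
In the last step, the linear Taylor term integrates to zero.

Put $B'(z)=h(0)-h(z)$. Every admissible pair $(x,y)$ satisfies
$$G_n(x,y)-B(y)+s'x\le h(0)+\max_{0\le z\le n^{2/3}}[s'z-B'(z)].$$
Multiply by $\varepsilon$, exponentiate, and average over $B$. Then maximize over $(x,y)$ and average over the array. The independence in Lemma 1 yields
$$\mathbb Ee^{\varepsilon M'}\le\mathbb Ee^{\varepsilon h(0)}\cdot\mathbb E\max_{0\le z\le n^{2/3}}e^{\varepsilon(s'z-B'(z))}.$$
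The last process is a product of i.i.d. factors with mean $1$ and variance $O(\varepsilon^2)$. By Doob's $L^2$ inequality, its expected maximum over $\varepsilon^{-2}$ steps is at most $C$. ∎

**Lemma 3.** *Let $n\ge n_0$ and $s\in I$, and let $y_s$ be the least maximizer in $P_n(0;s)$. Then*
$$\mathbb EP_n(0;s)\ge n\varphi(s)-Cn^{1/3},\qquad \mathbb E|y_s-n\xi(s)|\le Cn^{2/3}.$$

**Proof:** Take $B$ with increments of mean $s$. Put $S(y)=sy-B(y)$ and $y_0=\lfloor n\xi(s)\rfloor$. Averaging the bounds given by $P_n(0;s)$ and by $M$, we have for all $y\ge0$
$$G_n(0,y)-sy+\tfrac\varepsilon2|y-y_0|\le\tfrac12\big(P_n(0;s)+n\varphi(s)+M+1\big).$$
Add $S(y)-\frac\varepsilon2|y-y_0|$, maximize over $y$, and apply (4) around $y_0$. This gives
$$n\varphi(s)=\mathbb Eh(0)\le\tfrac12\big(\mathbb EP_n(0;s)+n\varphi(s)+\mathbb EM+1\big)+C/\varepsilon ,$$
which proves the first claim. The second follows from $P_n(0;s)+\varepsilon|y_s-n\xi(s)|\le n\varphi(s)+M$. ∎

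The next lemma shows that the loss of order $n^{1/3}$ is real, even if the starting point may be moved at a cost.

**Lemma 4.** *For all $n\ge1$ and $n^{-1/3}\le\eta\le1$,*
$$\mathbb E\max_x\,[P_n(x;c)-\eta|x|]\le ng+C/\eta-\kappa n^{1/3}.$$

**Proof:** Let $F(y)=\max_{x\le y}[G_n(x,y)-c(y-x)-\eta|x|]$, and let $F^*=F(y^*)$ be its maximum. We must bound $\mathbb EF^*$. Take $B$ with increments of mean $c$, and put $S(y)=cy-B(y)$. By Lemma 1 and (4),
$$\mathbb EF^*\le\mathbb E\max_y[F(y)+S(y)]=\mathbb E\max_x[h(x)+cx-\eta|x|]\le ng+C/\eta .\tag{6}$$
After enlarging $C$, this settles bounded $n$. For large $n$, we improve the first inequality.

Let $\varepsilon=n^{-1/3}$, $y'=y_c$ and $y''=y_{c-A\varepsilon}$. Since $\xi'<0$ on $I$, Lemma 3 and Markov's inequality provide a constant $A$ such that, for large $n$,
$$2n^{2/3}\le y''-y'\le Cn^{2/3}$$
with probability at least $3/4$.

The variable $F^*-P_n(0;c)$ is nonnegative, and its mean is $O(n^{1/3})$ by (6) and Lemma 3. It is therefore at most $Cn^{1/3}$ with probability at least $3/4$. Moreover, the optimality of $y'$ and $y''$ gives
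$$F(y')\ge P_n(0;c),\qquad F(y'')\ge P_n(0;c)-A\varepsilon(y''-y').$$
Thus, with probability at least $1/2$, some $\hat y\in\{y',y''\}$ satisfies both $|\hat y-y^*|\ge n^{2/3}$ and $F(\hat y)\ge F^*-Cn^{1/3}$.

This event depends only on the array. On it, averaging over $B$ gives
$$\mathbb E_B\max_y[F(y)+S(y)]\ge F^*+\mathbb E_B\big(S(\hat y)-S(y^*)-Cn^{1/3}\big)^+\ge F^*+2\kappa n^{1/3},$$
by the central limit theorem. Off the event, the left side is still at least $F^*$. Substituting in (6) completes the proof. ∎

We can now establish the two main properties of the constants $\gamma_m$.

**Theorem 1.** *For all $m\ge0$,*
$$\kappa(m+1)^{-2/3}\le\frac{3q}p-\gamma_m\le C(m+1)^{-2/3}.$$

**Proof:** An $m$-rule sees $m+1$ columns at the outset, so $V_m(m+1)=\mathbb EP_{m+1}(0;c)$. The upper bound follows from (3) and Lemma 3, and from $\gamma_m\ge0$ for small $m$.

For the lower bound, monotonicity lets us assume $m\ge n_0$. Put $\varepsilon=m^{-1/3}$ and $\xi=\xi(c)$. Consider any $m$-rule on $K$ blocks of $m$ columns. Let $R_l$ be its reward in block $l$, and set
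$$x_l=j_{lm},\qquad\rho_l=\varepsilon(R_l-mg),\qquad d_l=\varepsilon^2|x_l-x_{l-1}-m\xi| .$$

We first control the displacements $d_l$. Let $z_l=\lfloor\varepsilon^2x_l\rfloor$. Let $M(l,z)$ be the variable of Lemma 2, with $s=c$, computed in block $l$ with height origin $\lceil z\varepsilon^{-2}\rceil$. Then $\rho_l+d_l\le\varepsilon M(l,z_{l-1})$, and so
$$\rho_l+\tfrac12d_l\le\varepsilon M(l,z_{l-1})-\tfrac12|z_l-z_{l-1}-\varepsilon^2m\xi|+\tfrac12 .$$
For a fixed integer sequence $(z_l)$, the variables $M(l,z_{l-1})$ are independent. Summing over all sequences with $z_0=0$ gives $\mathbb E\exp\sum_l(\rho_l+d_l/2)\le C^K$. Hence
$$\mathbb E\sum_l(\rho_l+d_l/2)\le CK .$$
Therefore either $\mathbb E\sum_l\rho_l\le-K$, or $\mathbb E\sum_ld_l\le C_1K$ for a constant $C_1$.

In the second case, fix an integer $A$. Some residue class modulo $A$ has $\mathbb E\sum_{l\text{ in the class}}d_l\le C_1K/A$. Cut the path after every block in this class. By (5), the first piece contributes at most $0$ to $\mathbb E\sum\rho_l$.

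Consider the piece that follows block $l$. The point $\hat x=x_{l-1}+\lfloor m\xi\rfloor$ depends only on the seed and the first $lm$ columns. It is therefore independent of the columns of this piece. If $P(x)$ is the best reward in the piece from height $x$, the rule earns at most
$$\max_x\,[P(x)-\varepsilon|x-\hat x|]+\varepsilon|x_l-\hat x| .$$
By Lemma 4 with $n=Am$ and $\eta=\varepsilon$, a full piece contributes at most $C-\kappa A^{1/3}+\mathbb Ed_l$. A shorter last piece contributes at most $C+\mathbb Ed_l$. Thus
$$\mathbb E\sum_l\rho_l\le\frac KA\big(C+C_1-\kappa A^{1/3}\big)+O_A(1).$$
Choose $A$, independently of $m$, so that the bracket is at most $-1$. In both cases $\mathbb E\sum_l\rho_l\le-K/A+O_A(1)$. Letting $K\to\infty$ gives $m^{2/3}(\gamma_m-g)\le-1/A$. ∎

**Theorem 2.** *We have $q/p<\gamma_0<\gamma_1<\gamma_2<\cdots$, where*
$$\gamma_0=\mathbb E\max_{u\ge0}\Big[\sum_{j=0}^u\omega_j-cu\Big].\tag{7}$$

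**Proof:** Under a $0$-rule, column $i$ is independent of $j_{i-1}$. Maximizing each column separately is therefore optimal, which gives (7). The choice $u=0$ earns $q/p$ and is strictly suboptimal with positive probability, so $\gamma_0>q/p$.

Fix $m$, let $N$ be large, and take an $m$-rule whose total reward $R$ satisfies $\mathbb ER\ge V_m(N)-1\ge N\gamma_0-1$. Let $\Omega=R+cj_N$ be the sum of the visited entries, and let $\nu$ count the columns with $u_i\ge1$. For a fixed $s<c$ in $I$, we have $(c-s)j_N\le P_N(0;s)-R$. By (5), $\mathbb E\Omega\le CN$.

We next show that $\mathbb E\nu\ge\kappa N$. Choose $\theta>0$ so small that $\chi=\mathbb Ee^{\theta\omega_0}$ is less than both $e^{\theta c}$ and $e^{\theta\gamma_0}$. Then choose $z\in(0,1)$ so small that
$$\chi':=\chi\Big(1+z\sum_{u\ge1}(\chi e^{-\theta c})^u\Big)<e^{\theta\gamma_0}.$$
Summing over all paths gives $\mathbb E[e^{\theta R}z^\nu]\le(\chi')^N$. Jensen's inequality yields the claim.

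Now run the rule on a modified array. Whenever $u_i\ge1$ and $i\le N-m-1$, replace the entry at $(i+m+1,j_{i-1})$ by an independent copy, and call the removed entry $\zeta_i$. This location is chosen before the rule reads that column. Hence the modified array is i.i.d., and given this array and the seed, the removed entries are independent $\mathrm{Geo}(q)$ variables. The simulated path passes above every replaced entry, so it has the same reward in both arrays.

An $(m+1)$-rule can run this simulation and see $\zeta_i$ before moving in column $i$. Fix an integer $D$ and a residue class modulo $m+2$. For $i$ in that class with $u_i\ge1$ and $\zeta_i\ge D$, let the rule stay at height $j_{i-1}$ until column $i+m+1$. There it collects $\zeta_i$ and climbs to rejoin the simulated path.

These detours do not overlap, and they leave the total climb unchanged. Each gains at least $D$ minus the entries visited by the simulated path in its $m+2$ columns. The expected gains for the $m+2$ residue classes therefore sum to at least
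$$q^D\big[D(\mathbb E\nu-m-1)-(m+2)\mathbb E\Omega\big].$$
For a suitable $D=D(m,p)$ and all large $N$, this is at least $q^DN$. Using the best class gives $\gamma_{m+1}\ge\gamma_m+q^D/(m+2)$. ∎

### B. The Average AoI

We return to the channel. Let the $i$th delivered update finish just before slot $e_i$, with age $Y_i$. Put
$$X_i=e_i-e_{i-1},\qquad \bar X_i=X_i-\mu,\qquad\bar Y_i=Y_i-\mu,\qquad\beta_i=X_i-\frac{k+u_i}p .$$

**Lemma 5.** *Suppose delivered updates are generated in successful slots. Then, for every real $\gamma$,*
$$\sum_{t=e_{i-1}}^{e_i-1}(\delta_t-\Delta_k^{\rm P}+\gamma)=\mu(\gamma-r_i)+Q_i+\mu\big(\tfrac32\beta_i+\bar Y_{i-1}-\bar Y_i\big),\tag{8}$$
*where $Q_i=\bar X_i(\bar Y_{i-1}+\gamma-v)+\tfrac12\bar X_i^2-\mu v$.*

**Proof:** The ages in this interval sum to $X_iY_{i-1}+X_i(X_i-1)/2$. The left side of (8) is therefore
$$(\mu+\bar X_i)\big(\bar Y_{i-1}+\tfrac12\bar X_i+\gamma-v\big).$$
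The $X_i-Y_i$ slots between the two updates consist of $u_i$ successes and the runs appearing in (2). Hence $r_i=X_i-Y_i-3u_i/(2p)$, or equivalently $\bar Y_i+\frac12\bar X_i=\frac32\beta_i-r_i$. Substitution gives (8). ∎

The next two lemmas show that only the first term on the right of (8) matters. Write $w_k=\sqrt k\log^3k$.

**Lemma 6.** *Fix $m$. If $L\ge m\mu+w_k$, or if $m=0$ and $L\ge0$, then $\Delta_k(L)\le\Delta_k^{\rm P}-\gamma_m+o(1)$ as $k\to\infty$.*

**Proof:** Fix $\epsilon>0$. Choose $N$ and an $m$-rule on $N$ columns with expected reward above $N(\gamma_m-\epsilon)$. As in the proof of Theorem 2, $\mathbb Ej_N<\infty$. By Fatou's lemma, the reward bound survives when each $j_i$ is replaced by $\min(j_i,H)$, for a large constant $H$. Entries outside heights $0,\dots,H$ may then be supplied by the seed.

For $k>H+1$, the source applies this rule to the array (1) in rounds of $N$ updates. Suppose first that $m\ge1$. After delivery $i-1$, the source needs columns up to $\min(i+m,N)$. These are determined by at most $mk+H+1$ further successes. By Chebyshev's inequality, they are visible for every $i\le N$ with probability tending to one. The source then idles until the chosen success. If they are not visible, it takes $u=0$ for the rest of the round. By dominated convergence, the expected reward converges to that of the rule.

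If $m=0$, we may take $j_i$ to be the first maximizer of $r_i$ over $j_{i-1}\le j_i\le H$. This needs no forecast. The source restarts in a slot exactly when a success in that slot would produce an admissible $j_i$ whose reward exceeds that of every earlier candidate.

All decisions in a round are determined by runs inside that round, so the rounds are i.i.d. Since $j_N$ is determined by the first $Nk$ runs, $\mathbb E\sum_i\beta_i=0$. The terms $\bar Y_{i-1}-\bar Y_i$ telescope across rounds.

It remains to estimate $Q_i$. The variables
$$U_i=\sum_{n=b+(i-1)k}^{b+ik-1}(\omega_n-q/p),\tag{9}$$
for $1\le i\le N$, are independent and centered, with variance $2\mu v$. Both $\bar X_i-U_i$ and $\bar Y_i-U_i$ are bounded in $L^2$ uniformly in $k$, since they involve only $O(H)$ runs. The variable $\bar Y_0$ comes from the previous round, so it is independent of the current one and has bounded mean. Consequently $\mathbb EQ_i=O(\sqrt k)$.

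A round has mean length $N\mu+O(1)$. By (8) and the renewal-reward theorem, the average AoI is at most $\Delta_k^{\rm P}-\gamma_m+\epsilon+o(1)$. ∎

**Lemma 7.** *Fix $m$. If $L\le(m+1)\mu-w_k$, then $\Delta_k(L)\ge\Delta_k^{\rm P}-\gamma_m-o(1)$ as $k\to\infty$. Also, $\Delta_k(\infty)\ge\Delta_k^{\rm P}-g-o(1)$.*

**Proof:** Let $\gamma$ be $\gamma_m$ or $g$, respectively, and put
$$T=k^3,\qquad N=\lfloor k^{1/10}\rfloor,\qquad H=\lfloor N^{3/2}\rfloor,\qquad\Lambda=\log^2k .$$
Take any $T$ consecutive slots and relabel them $0,\dots,T-1$. Number the successes from slot $0$, and absorb earlier channel outcomes into the seed. It suffices to show, uniformly over policies and windows, that
$$\Sigma:=\sum_{t=0}^{T-1}(\delta_t-\Delta_k^{\rm P}+\gamma)\quad\text{satisfies}\quad\mathbb E\Sigma\ge-o(T).$$
Stamping each delivered update with the slot of its first received symbol only lowers the age. We may therefore use Lemma 5.

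*Step 1: a typical event.* Let $\mathcal E$ be the event that the following hold.

- (a) For all $0\le a<a'\le2T$, we have $\big|\sum_{n=a}^{a'-1}(\omega_n-q/p)\big|\le\Lambda\sqrt{a'-a}$.
- (b) For all $k\le b\le T$, with $U_0,\dots,U_N$ as in (9), we have $\big|\sum_{i=1}^N(U_iU_{i-1}+U_i^2/2-\mu v)\big|\le kN^{3/4}$.
- (c) For all $b\le T$, every path in (1) with $j_0=0$ and $j_N\le H$ has reward at most $Ng+N^{2/3}$.

The probability $\mathbb P(\mathcal E^c)$ decays faster than every power of $k$. For (a), this is Bernstein's inequality. In (b), the summands are martingale differences with $L^{2r}$ norm $O_r(k)$. Burkholder's inequality then gives failure probability $O_r(N^{-r/2})$ for every $r$. For (c), Lemma 2 gives failure probability at most $Ce^{-N^{1/3}}$. A union bound covers all indices. Since $\Sigma\ge-CkT$ always, it suffices to bound $\mathbb E[\Sigma;\mathcal E]$.

*Step 2: pathwise estimates on $\mathcal E$.* Call the first update received entirely inside the window update $0$. Divide the subsequent deliveries in the window into consecutive groups of $N$. Describe each group by (1), with $b$ the success that completed the preceding update. A complete group is *light* if $j_N\le H$, and *heavy* otherwise.

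By (a), $|\bar Y_i|\le C\Lambda\sqrt k$ and $r_i\le q/p-u_i/(2p)+\Lambda\sqrt{u_i+1}$. Completing the square here and in $Q_i$ gives
$$r_i\le C\Lambda^2-\frac{u_i}{4p},\qquad Q_i\ge-C\mu\Lambda^2 .\tag{10}$$

The last terms of (8) telescope, and by (a) their total is $O(\mu\Lambda\sqrt T)=o(T)$. Any stretch without a delivery contributes at least $-Ck^2$ to $\Sigma$, because the age rises by one per slot. At most three such stretches lie outside the cycles just listed. Using (10) for an incomplete last group, we obtain
$$\Sigma\ge\sum_{\text{complete groups}}\ \sum_{i=1}^N\big[\mu(\gamma-r_i)+Q_i\big]-o(T).\tag{11}$$
There are at most $T/(kN)+1$ groups.

In a light group, (a) shows that $\bar X_i$ and $\bar Y_i$ differ from $U_i$ by at most $CH$. Then (b) gives
$$\sum_{i=1}^NQ_i\ge-kN^{3/4}-CNH\Lambda\sqrt k=-o(\mu N).\tag{12}$$

The offline claim now follows. By (c) and (12), a light group contributes at least $-o(\mu N)$ to (11). By (10), a heavy group contributes at least $\mu(H/(4p)-CN\Lambda^2)\ge0$.

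For finite $m$, let $n_H$ be the number of heavy groups. By (10) and (11),
$$\mathbb E[\Sigma;\mathcal E]\ge\frac{\mu H}{4p}\,\mathbb E[n_H;\mathcal E]-CT\Lambda^2 .$$
We are done if the right side is nonnegative. We may therefore assume
$$\mu N\Lambda^2\,\mathbb E[n_H;\mathcal E]\le CTN\Lambda^4/H=o(T).\tag{13}$$

*Step 3: what the source knows.* Put $K=(m+1)k-H-2$. Modify the policy so that it stops delivering forever once the next $L$ slots contain more than $K$ successes. By (a) and the bound on $L$, this does not happen in the window on $\mathcal E$. For the modified policy, all decisions up to and including the slot of success $n+1$ are functions of the seed and of $\omega_0,\dots,\omega_{n+K}$.

The policy can still revise $j_i$ by preempting late. We therefore associate with each started group a path $\tilde\jmath$ that commits early. Set $\tilde\jmath_0=0$, and inspect the system just after success $b+(i-1)k+H+1$. By then it is known whether $j_{i-1}\le H$. If this holds, and an unfinished update has $l\ge1$ received symbols, set $\tilde\jmath_i=H+1-l$. Otherwise set $\tilde\jmath_i=\tilde\jmath_{i-1}$.

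This path stays within heights $0,\dots,H$. It agrees with the true path while $j_i\le H$, lies below it at the first $i$ with $j_i>H$, and is flat afterwards. Its rewards $\tilde r_i$ therefore equal $r_i$ in light groups. In heavy groups, $r_i\le\tilde r_i+C\Lambda^2$ on $\mathcal E$. This follows from (a) at the first disagreement, and from (10) and $\tilde r_i\ge0$ afterwards. Combining (10)–(13),
$$\mathbb E[\Sigma;\mathcal E]\ge\mu\,\mathbb E\Big[\sum_{\text{complete groups}}\Big(N\gamma_m-\sum_{i=1}^N\tilde r_i\Big);\mathcal E\Big]-o(T).\tag{14}$$

*Step 4: comparison with an $m$-rule.* The event that a given group starts with a given $b$ is determined by the seed and the runs with index below $b+(m+1)k$. Condition on these variables. By Step 3, $\tilde\jmath_i$ depends only on the seed and the runs with index below $b+(i+m)k$.

Keep the entries of (1) with $i\ge m+2$ and $0\le j\le H$, and fill the rest of the array with independent copies. The resulting array is i.i.d., and $\tilde\jmath$ is an $m$-rule on it, with the unused runs forming part of the seed. Its expected reward there is at most $N\gamma_m$, by (3). The copies are independent of $\tilde\jmath$, so conditionally
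$$\mathbb E\Big[\sum_{i=1}^N\tilde r_i-Z\Big]\le N\gamma_m ,$$
where $Z$ is the sum of $\omega(i,j)-q/p$ over the true entries visited in the first $m+1$ columns. On $\mathcal E$, we have $|Z|\le(m+1)\Lambda\sqrt{H+1}=o(N)$.

Sum this inequality over all started groups. Restricting to $\mathcal E$ changes the expectation by $o(1)$, by Cauchy–Schwarz, since the second moments are polynomial in $k$. Omitting an incomplete last group changes it by $O(H+N\Lambda^2)$. The right side of (14) is therefore at least $-o(T)$. ∎

Combining the last two lemmas gives the value of a forecast.

**Theorem 3.** *Fix $p\in(0,1)$ and let $k\to\infty$.*

*(i) Fix $m\ge0$. Suppose $m\mu+w_k\le L_k\le(m+1)\mu-w_k$, where the lower bound is replaced by $0$ if $m=0$. Then*
$$\Delta_k(L_k)=\Delta_k^{\rm P}-\gamma_m+o(1).$$

*(ii) Suppose $L_k/k\to\infty$ or $L_k=\infty$. Then*
$$\Delta_k(L_k)=\Delta_k^{\rm P}-\frac{3q}p+o(1)=\frac{3k-5q-p}{2p}+o(1).$$

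**Proof:** Part (i) is Lemmas 6 and 7. In part (ii), Lemma 7 gives the lower bound. Lemma 6 applies for every fixed $m$, and $\gamma_m\to3q/p$ by Theorem 1. ∎

Together with Theorems 1 and 2, this has the following consequence.

**Corollary 1.** *Fix $p$ and a noninteger $x>0$, let $L=\lfloor xk/p\rfloor$, and let $k\to\infty$. The limiting improvement over the best online policy is $\gamma_{\lfloor x\rfloor}-\gamma_0$. It is zero for $x<1$ and jumps at every positive integer. The limiting excess over the offline optimum is $\Theta((1+x)^{-2/3})$.*

### C. The Offline Peak AoI

For the peak AoI, the offline problem can be treated without letting $k$ grow. Given the erasure pattern, let $A_k$ be the infimum of
$$\limsup_{N\to\infty}\frac1N\sum_{i=1}^N(Y_{i-1}+X_i)$$
over all schedules that deliver infinitely many updates.

**Theorem 4.** *Let $k\ge2$ and $p\in(0,1)$. Let $\lambda^*$ be the least integer $\lambda>k$ for which*
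$$\psi(\lambda):=\frac{q\,\mathbb P(\mathrm{Bin}(\lambda-1,p)=k)}{\mathbb P(\mathrm{Bin}(\lambda-1,p)<k)}\ge1 .$$
*Then $\lambda^*-1\le A_k\le\lambda^*$ almost surely.*

**Proof:** Fix an integer $\lambda\ge k$. Let $f_n$ be the maximum of $\sum_i(\lambda-Y_i)$ over disjoint updates using only the first $n$ successes. Then $f_n=0$ for $n<k$, and otherwise
$$f_n=\max\{f_{n-1},\ f_{n-k}+\lambda-(t_n-t_{n-k+1}+1)\}.$$
With $D_n=f_n+t_{n+1}$, this becomes
$$D_n=(\omega_n+1)+\max\{D_{n-1},\ D_{n-k}+\lambda-1\}.$$
This is the departure recursion of the classical machine-repair queue. There are $k$ customers and one geometric server, and each customer returns $\lambda-1$ slots after leaving. A departure occurs in a slot with probability $p$, unless the preceding $\lambda-1$ slots contain $k$ departures, in which case the server is idle.

The last $\lambda-1$ departure indicators form an irreducible finite Markov chain. To find its stationary law, condition a Bernoulli$(p)$ word of length $\lambda$ on having at most $k$ ones. Its first and last $\lambda-1$ letters have the same law, and its last letter follows the transition rule of the chain. That common law is therefore stationary. Under it, the odds of idle to busy are $\psi(\lambda)$. Hence, almost surely,
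$$\frac{D_n}n\to\frac{1+\psi(\lambda)}p,\qquad\frac{f_n}n\to\frac{\psi(\lambda)}p .$$

Take $\lambda=\lambda^*-1$, so that $\psi(\lambda)<1$. Every schedule satisfies
$$\sum_{i\le N}(X_i+Y_i-\lambda)\ge(1-\psi(\lambda)-o(1))\,e_N .$$
Since $Y_N=o(e_N)$, we may replace $Y_i$ by $Y_{i-1}$. This gives $A_k\ge\lambda^*-1$.

Now take $\lambda=\lambda^*$. Split the successes into blocks of $n$, and use an optimal packing in each block. Let $\nu_n\ge f_n/\lambda$ be the number of updates in a block. By the law of large numbers, the average peak AoI equals
$$\lambda+\frac{n/p-\mathbb Ef_n}{\mathbb E\nu_n}.$$
Bounded convergence gives $\mathbb Ef_n/n\to\psi(\lambda)/p\ge1/p$. Letting $n\to\infty$ yields $A_k\le\lambda^*$. ∎

## IV. Numerical Results

The values in this section are direct evaluations of the formulas above.

Let $p=1/2$, so that $c=2$. The maximum $J$ in (7) has the unique stationary law of the recursion $J\mapsto\omega+(J-2)^+$. Comparing generating functions shows that this law is $\mathrm{Geo}((\sqrt5-1)/2)$. Thus $\gamma_0=(1+\sqrt5)/2$. The limiting savings over the persistent policy are as follows.

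| Forecast | Saving as $k\to\infty$ (slots) |
|---|---|
| None | $1.618\ldots$ |
| 99% of a mean transmission time | $1.618\ldots$ |
| 101% of a mean transmission time | $\gamma_1$, strictly between $1.618\ldots$ and $3$ |
| Entire future | $3$ |

For the peak AoI, the persistent policy achieves $2k/p$. With $k=5$ and $p=1/2$ this is $20$, while Theorem 4 gives $A_5\in[18,19]$. With $k=2$ and $p=0.1$ it is $40$, while $A_2\in[28,29]$.

## V. Conclusions

We determined the value of perfect erasure forecasts for long rateless-coded updates at a fixed success probability. The offline saving tends to three mean erasure runs, and it is recovered in strictly positive steps, one for each full transmission time of foresight. We also located the offline peak AoI within one slot for every update size $k\ge2$. Closed forms for $\gamma_m$ with $m\ge1$, and the shape of the transitions between steps, remain open.
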